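\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[margin=2.5cm]{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{exm}{Example}

\newcommand{\In}{\operatorname{In}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\F}{\mathbb{F}}

\begin{document}
\sloppy

\title{Multi-Resolution Streaming without Helpers:\\
Capacity on Every Overlay and the\\ Worst-Case Cost of Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Routing is known to achieve the capacity region of single-source layered
streaming on a complete peer-to-peer overlay with upload constraints. We
determine how far this extends to other overlays when there are no helpers,
meaning that each peer downloads at exactly the rate it demands. In this
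setting we characterize the capacity region of every directed overlay, for
any number of layers, by a linear program of polynomial size. Routing
remains optimal on every symmetric overlay, but one link without a reverse
can make coding across layers necessary. For $n$ layers of equal rate on a
directed overlay, helper-free routing needs in the worst case exactly
$1+\frac12+\dots+\frac1n$ times the upload capacity that coding needs. We
give the exact factor for all integer layer rates; its supremum is $n$.
\end{abstract}

\section{Introduction}

A layered video consists of a base layer followed by a sequence of
refinements, and each peer in a streaming system asks for an initial segment
of the layers. Karag\"oz, Yavuz, Ho and Effros~\cite{kyhe} found the rates
at which one source can deliver such a stream when the overlay is a complete
graph and only uploads are limited. They showed that routing attains all of
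these rates. We ask how much of their result survives when the overlay is
not complete.

Some restriction is needed. If peers may act as \emph{helpers}, relaying
data that they do not demand, then an arbitrary overlay is an arbitrary
network. Coding then beats routing for a single multicast~\cite{acly}. With
nested demands, the capacity problem is tied to the open problem of
characterizing entropy functions, and linear codes may be
suboptimal~\cite{changrant}. In contrast, for one layer and no helpers,
Edmonds' theorem~\cite{edmonds} says that routing is optimal on every
directed graph.

We therefore study \emph{helper-free} layered streaming, in which each
peer's download rate equals the rate of the resolution that it demands. This
describes peers that choose a resolution to fill their downlinks. It also
holds automatically in the model of~\cite{kyhe}, for every code, whenever
total upload capacity equals total demand. Since routing is optimal both for
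one layer on any overlay and for any layers on the complete overlay, one
might expect it to be optimal for all helper-free streaming. It is not.

Other work on complete overlays treats a single multicast~\cite{chiu},
sessions with identical or disjoint receiver sets~\cite{sengupta}, and
layers coded separately~\cite{ponec}. For nested demands on acyclic networks
with relays, there are coding algorithms~\cite{kim,bk} and capacity theorems
for classes of combination networks with two messages~\cite{bidokhti}.
Edmonds' theorem extends to arborescences that span reachable or convex
vertex sets~\cite{kkt,fujishige}, while for general prescribed vertex sets
the integral packing problem is NP-complete~\cite{bf}. We know of no earlier
characterization of the coding capacity of helper-free layered streaming on
general networks with cycles.

This paper proves the following results for a single source and $n$ layers
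of rates $L_1,\dots,L_n$.
\begin{itemize}
\item Theorem~\ref{converse} is a lower bound on link rates that holds on
every overlay, with or without helpers. It generalizes the converse
of~\cite{kyhe}.
\item Theorem~\ref{capacity} shows that, without helpers, the bound is tight
on every directed overlay and is attained by linear codes. The helper-free
capacity region is given by a linear program of polynomial size.
\item Theorem~\ref{symmetric} shows that, on a symmetric overlay, routing
can replace any helper-free code without changing any node's upload or
download rate.
\item Theorem~\ref{gap} shows that, on directed overlays and for positive
integer rates, helper-free routing needs at most
\begin{equation}\label{Gamma}
\Gamma(L)=\max_{1\le l\le n}\ \sum_{j=1}^{l}\frac{L_j}{L_j+\dots+L_l}
\end{equation}
times the upload of a helper-free code. An explicit overlay attains this
factor, even against helper-free schemes that code within each layer. For
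equal rates $\Gamma$ is the $n$th harmonic number, and for rapidly
decreasing rates it approaches $n$.
\end{itemize}

\section{Problem Definition}

The overlay is a directed graph $G=(V,E)$, which may have cycles. It has one
source $p_0$, which no link enters, and the other nodes are peers. The
source holds independent uniform messages $x_1,\dots,x_n$, the layers. The
set of peers that demand $x_i$ is $X_i$, where
\[
V\setminus\{p_0\}=X_1\supseteq\dots\supseteq X_n\supseteq X_{n+1}=\emptyset .
\]
Unlike~\cite{kyhe}, we do not include the source in these sets.

The \emph{level} of a peer $v$ is $\ell(v)=\max\{i: v\in X_i\}$, and its
demand is $d(v)=L_1+\dots+L_{\ell(v)}$. We put $\ell(p_0)=n$. The level of a
link $e=(u,v)$ is $\ell(e)=\min\{\ell(u),\ell(v)\}$. We write $\In(v)$ for
the links entering $v$, and $f(A)=\sum_{e\in A}f_e$ for a vector $f\ge0$ of
link rates.

A \emph{code} is a sequence of transmissions whose links and lengths are
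fixed in advance. A transmission by the source is any function of the
messages. A transmission by a peer is any function of what that peer has
received earlier. The pair $(L,f)$ is \emph{achievable} if there are codes,
with durations $T\to\infty$, such that:

\textit{i)} each $x_i$ has $TL_i+o(T)$ bits;

\textit{ii)} each link $e$ carries at most $Tf_e+o(T)$ bits;

\textit{iii)} each peer $v$ decodes $x_1,\dots,x_{\ell(v)}$ from the data
$Y_v$ that it receives, with error probability tending to zero.

Upload capacities $C_v$ require that the rates of the links leaving $v$ sum
to at most $C_v$. By Fano's inequality, codes as above satisfy
\begin{equation}\label{excess}
H(Y_v\mid x_1,\dots,x_{\ell(v)})\le T\bigl(f(\In(v))-d(v)\bigr)+o(T).
\end{equation}
In particular $f(\In(v))\ge d(v)$.

\begin{dfn}
The pair $(L,f)$ is \emph{helper-free} if $f(\In(v))=d(v)$ for every peer
$v$. The \emph{helper-free capacity region} is the set of $L$ for which some
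helper-free pair $(L,f)$ is achievable within the upload capacities.
\end{dfn}

If total upload capacity equals total demand, that is,
\begin{equation}\label{balance}
\sum_{v\in V}C_v=\sum_{i=1}^n|X_i|L_i ,
\end{equation}
then every achievable pair within the capacities is helper-free.

A scheme is \emph{intra-layer} if $f=f^1+\dots+f^n$, where $f^i$ supports a
multicast of $x_i$ alone to $X_i$. The cut-set bound then gives $f^i$ a
total of at least $L_i$ on the links entering any set of peers that meets
$X_i$. Applying this to single peers shows that, in a helper-free
intra-layer scheme, $f^i$ vanishes on all links into peers outside $X_i$.
Routing is a special intra-layer scheme. \emph{Helper-free routing} sends
each $x_i$ along arborescences of total weight $L_i$ that are rooted at
$p_0$ and have vertex set $X_i\cup\{p_0\}$.

The overlay is \emph{symmetric} if the reverse of every link between two
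peers is also a link.

\section{Approach}

We begin with a small instance in which the layers must be mixed.

\begin{exm}\label{five}
Let $L=(1,1)$, $X_1=\{p_1,\dots,p_5\}$ and $X_2=\{p_1,p_2,p_3\}$. Nodes
$p_0$ and $p_1$ have upload capacity $2$, and the others have capacity $1$.
Both sides of (\ref{balance}) equal $8$. The following transmissions, in
order, meet all demands:
\[
p_0\xrightarrow{x_2}p_1\xrightarrow{x_2}p_2,\qquad
p_0\xrightarrow{x_1}p_4\xrightarrow{x_1}p_2,\qquad
p_2\xrightarrow{x_1+x_2}p_3\xrightarrow{x_1+x_2}p_1,\qquad
p_1\xrightarrow{x_1}p_5\xrightarrow{x_1}p_3 .
\]
Let the overlay consist of these eight links and the reverses of the links
between peers, except that $p_1\to p_3$ is absent.

No intra-layer scheme achieves $L$. By (\ref{balance}) it would be
helper-free, so $x_2$ could not pass through $p_4$ or $p_5$. Thus $x_2$ uses
one unit of upload at $p_0$, and one at $p_2$ in order to reach $p_3$. Layer
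$x_1$ must enter the disjoint sets $\{p_4\}$ and $\{p_1,p_3,p_5\}$, and both
can be entered only from $p_0$ and $p_2$. These two nodes therefore need
four units of upload, and they have three.
\end{exm}

The eight links used in Example~\ref{five} cannot be split into an
arborescence for each layer. They can, however, be split into two
\emph{undirected} trees: $\{p_0p_1,p_1p_2,p_3p_1\}$ spans $X_2\cup\{p_0\}$,
and the other five links span $V$. Decompositions of this kind turn out to
decide whether a code exists.

\begin{dfn}
Let $G^{(j)}$ be the multigraph obtained from $G$ by moving the tail of
every link of level less than $j$ to $p_0$. Each link keeps its head, level
and rate, and $G^{(1)}=G$. An \emph{$i$-tree} of $G^{(j)}$ is a set of links
of level at least $i$ that forms a spanning tree on $X_i\cup\{p_0\}$ when
directions are ignored. We say that $(L,f)$ \emph{decomposes in} $G^{(j)}$
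if the $i$-trees can be given nonnegative weights of total $L_i$, for every
$i$, so that the trees containing each link $e$ have total weight $f_e$.
\end{dfn}

The obstructions to such decompositions are the following cuts.

\begin{dfn}
A \emph{nested cut} is a sequence $\cP=(\cP_1,\dots,\cP_n)$ such that:

\textit{i)} $\cP_i$ is a family, possibly empty, of disjoint nonempty
subsets of $X_i$, called \emph{parts};

\textit{ii)} for $i<n$ and $P\in\cP_i$, the set $P\cap X_{i+1}$ is a union
of parts of $\cP_{i+1}$, called the \emph{children} of $P$.

Parts in different families are regarded as different, and a part need not
have a parent. For $P\in\cP_i$, let $\partial P$ be the set of links of $G$
of level exactly $i$ that enter $P$. These sets are disjoint, and
$\partial\cP$ is their union.
\end{dfn}

The \emph{nested cut inequality} for $\cP$ is
\begin{equation}\label{nested}
f(\partial\cP)\ge\sum_{i=1}^n|\cP_i|\,L_i .
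\end{equation}
Ordinary cuts are a special case. Let $U\subseteq X_j$ be nonempty with
highest level $l$. Take $\cP_i=\{U\cap X_i\}$ for $j\le i\le l$ and let the
other families be empty. Then (\ref{nested}) becomes
\begin{equation}\label{ordinary}
f\bigl(\{e: e\text{ enters }U,\ \ell(e)\ge j\}\bigr)\ge L_j+\dots+L_l .
\end{equation}
Ordinary cuts are not enough. Let $L=(1,1)$, let $a,a'$ have level $2$, and
let $w,w'$ have level $1$. Put unit rates on $p_0\to a$, on $p_0\to a'$, and
on the cycle $a\to w\to a'\to w'\to a$. This pair is helper-free and
satisfies (\ref{ordinary}). For $\cP_1=\{X_1\}$ and
$\cP_2=\{\{a\},\{a'\}\}$, however, (\ref{nested}) would require $2\ge3$.

The next lemma connects the two definitions. For one layer it is the
classical relation between rooted cuts and spanning trees with prescribed
in-degrees. All lemmas are proved in the Appendix.

\begin{lem}\label{trees}
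A helper-free pair $(L,f)$ satisfies (\ref{nested}) for all nested cuts if
and only if it decomposes in each of $G^{(1)},\dots,G^{(n)}$. If $L$ and $f$
are integral, the weights can be taken to be integers.
\end{lem}

\section{Converse Bound for Arbitrary Overlays}

The bound in this section allows helpers. The quantity $\omega_i$ in it
measures how much of layer $i$ reaches peers that do not demand it.

\begin{thm}\label{converse}
If $(L,f)$ is achievable, then there are $\omega_1,\dots,\omega_n\ge0$ with
\begin{equation}\label{leak}
\sum_{i=1}^n\omega_i\le f(E)-\sum_{i=1}^n|X_i|L_i
\end{equation}
such that every nested cut satisfies
\begin{equation}\label{general}
f(\partial\cP)\ge\sum_{i=1}^n
\Bigl(|\cP_i|L_i-(|\cP_i|-\kappa_i)\,\omega_i\Bigr),
\end{equation}
where $\kappa_i$ is the number of parts of $\cP_1$ that meet $X_i$. In
particular, every achievable helper-free pair satisfies (\ref{nested}).
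\end{thm}

\begin{proof}
Write $x_{<i}=(x_1,\dots,x_{i-1})$ and $W_i=(Y_v:v\in X_1\setminus X_i)$.
After passing to a subsequence of the codes, we may define
\[
\omega_i=\lim_{T\to\infty}\tfrac1T\, I(x_i;W_i\mid x_{<i}).
\]

\begin{lem}\label{leaklem}
These numbers satisfy (\ref{leak}).
\end{lem}

Give each transmission the level of its link. After the last transmission,
let each peer $v$ \emph{announce} its estimate of $x_i$ for each
$i\le\ell(v)$. This announcement has sender $v$, level $i$ and no receiver.
Number the transmissions and announcements in time order, and call their
contents $Z_1,Z_2,\dots$. For a set $S$ of indices and a set $U$ of nodes,
put
\[
h_S(\tau)=H\bigl(Z_\tau\mid Z_{\tau'}:\tau'\in S,\ \tau'<\tau\bigr),
\qquad
J(S,U)=\sum_{\tau\in S\text{ sent from }U}h_S(\tau).
\]
The chain rule gives $H(Z_S)=\sum_{\tau\in S}h_S(\tau)$. Splitting such a
sum by sender is a standard device for interactive communication; see, for
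example,~\cite{cn}. We apply it to a different set $S$ for each part.

Fix a nested cut. For $P\in\cP_i$ we define index sets $A_P\subseteq B_P$,
in order of increasing $i$. If $P$ has a parent $P'$, let $A_P=B_{P'}$.
Otherwise let $A_P$ consist of the transmissions of level less than $i$
received by peers of $P$. To obtain $B_P$, add to $A_P$ the transmissions of
level $i$ received by peers of $P$ and the announcements of level $i$ made
by them. By induction, every member of $A_P$ has level less than $i$, and
$B_P$ contains every transmission of level at most $i$ received by a peer of
$P$.

We split the sum $H(Z_{B_P})=\sum_{\tau\in B_P}h_{B_P}(\tau)$ into four
groups.

\textit{i) The sender is in $P\setminus X_{i+1}$.} All links into this
sender have level at most $i$, so everything it has received lies in $B_P$.
These terms are zero.

\textit{ii) The sender is in a child $Q$ of $P$.} These terms sum to
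$J(B_P,Q)=J(A_Q,Q)$.

\textit{iii) The sender is outside $P$ and $\tau\in A_P$.} Since
$h_{B_P}(\tau)\le h_{A_P}(\tau)$, these terms sum to at most
$H(Z_{A_P})-J(A_P,P)$.

\textit{iv) The sender is outside $P$ and $\tau\notin A_P$.} These are
transmissions on $\partial P$, so they contribute at most
$Tf(\partial P)+o(T)$.

Together these give
\[
H(Z_{B_P}\mid Z_{A_P})\le Tf(\partial P)-J(A_P,P)
+\sum_{Q\text{ child of }P}J(A_Q,Q)+o(T).
\]
Sum over all parts. The $J$ term of a part with a parent cancels, and the
$J$ term of any other part appears only with a minus sign. Hence
\begin{equation}\label{telescoped}
\sum_P H(Z_{B_P}\mid Z_{A_P})\le Tf(\partial\cP)+o(T).
\end{equation}

It remains to bound the left side from below. Let $P\in\cP_i$. A link of
level less than $i$ has an endpoint in $X_1\setminus X_i$, so its contents
are a function of $W_i$. An announcement of level less than $i$ agrees with
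one of $x_1,\dots,x_{i-1}$ with probability tending to one. By Fano's
inequality, $H(Z_{A_P}\mid W_i,x_{<i})=o(T)$. Since $Z_{B_P}$ includes an
estimate of $x_i$,
\begin{equation}\label{onepart}
H(Z_{B_P}\mid Z_{A_P})\ge H(x_i\mid Z_{A_P})-o(T)
\ge H(x_i\mid W_i,x_{<i})-o(T)\ge T(L_i-\omega_i)-o(T).
\end{equation}

Some terms admit a better bound. In each $P_1\in\cP_1$ choose a peer of
highest level, say $l$, and let $P_i\in\cP_i$ be the part containing it, for
$i\le l$. We have $A_{P_1}=\emptyset$ and $A_{P_{i+1}}=B_{P_i}$, and
$Z_{B_{P_l}}$ includes estimates of $x_1,\dots,x_l$. The terms of
$P_1,\dots,P_l$ therefore sum to
\[
H(Z_{B_{P_l}})\ge T(L_1+\dots+L_l)-o(T).
\]
These chains contain exactly $\kappa_i$ parts of $\cP_i$. Applying
(\ref{onepart}) to the other parts in (\ref{telescoped}) proves
(\ref{general}). For a helper-free pair the right side of (\ref{leak}) is
zero, so every $\omega_i$ is zero.
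\end{proof}

To compare with~\cite{kyhe}, let $X_n\ne\emptyset$ and $j\ge2$. Take
$\cP_i=\{X_i\}$ for $i<j$, and split $X_i$ into single peers for $i\ge j$.
Every link of $\partial\cP$ has its tail in $X_j\cup\{p_0\}$, so
(\ref{general}) gives
\[
\sum_{i\ge j}(|X_i|-1)\,\omega_i\ \ge\
\sum_{i<j}L_i+\sum_{i\ge j}|X_i|L_i-\sum_{v\in X_j\cup\{p_0\}}C_v .
\]
The right side is the margin $N_j$ of~\cite{kyhe}. Inequality (\ref{leak})
and this inequality play the roles of Lemmas~4 and~5 there, from which that
paper derives its converse. Thus the margins come from particular nested
cuts.

\section{A Coding Scheme that Achieves the Helper-Free Capacity Region}

We use the algebraic description of network codes due to Koetter and
M\'edard~\cite{km}. We first find a code that ignores time, and then make it
causal. The second step is known to be possible for a single
multicast~\cite{km,lisun}, but it can be impossible when there are several
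sessions~\cite{hknw}. The difficulty here is that a peer must cancel the
higher layers before it sends to a peer of lower level, and delays destroy
these cancellations. Nested demands let us restore them one level at a time.

\begin{thm}\label{capacity}
For a helper-free pair $(L,f)$ on any directed overlay, the following are
equivalent:

(a) $(L,f)$ is achievable;

(b) every nested cut satisfies (\ref{nested});

(c) $(L,f)$ decomposes in each of $G^{(1)},\dots,G^{(n)}$.

\noindent When they hold, $(L,f)$ is achieved by linear codes with zero
error.
\end{thm}

\begin{proof}
By Theorem~\ref{converse} and Lemma~\ref{trees}, it remains to construct
codes under (b). The helper-free pairs satisfying (b) form a rational
polyhedral cone, which is generated by finitely many integral pairs. Codes
for the generators can be run side by side on disjoint portions of the
messages. We may therefore assume that $L$ and $f$ are integral.

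Replace each link $e$ by $f_e$ parallel \emph{edges} of unit rate and the
same level. From now on $\In(v)$ denotes the $d(v)$ edges entering $v$. Let
$\F$ be the algebraic closure of the binary field, and put
$m=L_1+\dots+L_n$. Assign $L_i$ coordinates of $\F^m$ to layer $i$. Let
$\cV_l$ be the space of row vectors supported on layers $1,\dots,l$.

A square matrix $K$ indexed by edges is \emph{local} if $K_{e,e'}=0$ unless
$e'$ enters the tail of $e$. Write $K_j$ for its principal submatrix on the
edges of level at least $j$. Given row vectors $y_e\in\F^m$, let $y$ be the
matrix with these rows. Let $b$ agree with $y$ on the edges leaving $p_0$
and be zero on all other edges.

\begin{lem}\label{static}
Under (b), there are vectors $y_e\in\cV_{\ell(e)}$ and a local matrix $K^0$
over $\F$ such that:

i) for every peer $v$, the vectors $y_e$ with $e\in\In(v)$ form a basis of
$\cV_{\ell(v)}$;

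ii) $y=b+K^0y$;

iii) $I-K^0_j$ is invertible for $j=1,\dots,n$.
\end{lem}

Let $D$ be an indeterminate, standing for a delay of one round.

\begin{lem}\label{causal}
Given $y$, $b$ and $K^0$ as in Lemma~\ref{static}, there is a local matrix
$K(D)$ over $\F[D]$ with $K(0)=0$ and $K(1)=K^0$ such that
\[
y(D)=(I-K(D))^{-1}b
\]
has no pole at $D=1$, satisfies $y(1)=y$, and has each row $y_e(D)$
supported on layers $1,\dots,\ell(e)$.
\end{lem}

The finitely many coefficients in $b$ and $K(D)$ lie in a finite subfield of
$\F$, which we use as the alphabet. Arrange the messages as column vectors
$x[0],\dots,x[T-1]$ of $m$ symbols, and put $x(D)=\sum_t x[t]D^t$. In round
$t$, edge $e$ carries the coefficient of $D^t$ in $s_e(D)$, where
\[
s(D)=b\,x(D)+K(D)s(D).
\]
Since $K(D)$ is local and $K(0)=0$, each peer uses only symbols that it
received in earlier rounds. Solving gives $s(D)=y(D)x(D)$.

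By Lemma~\ref{causal}, the streams entering a peer $v$ are obtained by
applying a $d(v)\times d(v)$ matrix $M_v(D)$ to the layers that $v$ demands.
The matrix $M_v(1)$ is invertible by Lemma~\ref{static}, so $M_v(D)$ has an
inverse with rational entries. Choose $\delta$, independent of $T$, so that
$D^\delta M_v(D)^{-1}$ is a matrix of power series for every $v$.
Multiplying its received streams by this matrix, each peer recovers its
layers from the first $T+\delta$ rounds. Letting $T\to\infty$ proves the
theorem.
\end{proof}

The spanning tree polytope is the projection of a polyhedron of polynomial
size~\cite{martin}. Condition (c) involves $n^2$ such polytopes, each scaled
by one of the $L_i$. The upload constraints and the helper-free equations
are linear in $(L,f)$. We obtain the following.

\begin{cor}
On every directed overlay, the helper-free capacity region is the projection
of a linear program of size polynomial in $|V|$ and $n$. For rate vectors
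satisfying (\ref{balance}), this program decides achievability by arbitrary
codes.
\end{cor}

\section{The Cost of Routing}

We now determine how far the optimality of routing extends.

\begin{thm}\label{symmetric}
Let the overlay be symmetric, and let $(L,f)$ be helper-free and achievable.
Then helper-free routing achieves $L$ with the same upload and download
rates as $f$ at every node.
\end{thm}

\begin{proof}
By Theorem~\ref{capacity}, $(L,f)$ decomposes in $G^{(1)}=G$. Orient each
tree away from $p_0$. Links at $p_0$ keep their direction, and any other
link can be reversed by symmetry. Each $i$-tree becomes an arborescence on
$X_i\cup\{p_0\}$, so we obtain a helper-free routing. Reversing a link does
not change the sum of upload and download at either endpoint. The download
is $d(v)$ at each peer and zero at the source, both before and after. Hence
all uploads are unchanged.
\end{proof}

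Neither hypothesis can be dropped. The overlay of Example~\ref{five} is one
link short of being symmetric. For helpers, a classical multicast
example~\cite{acly} applies. Let $L=(1,2)$, and join the source to three
peers of level $1$ with ample upload. For each two of them, add a peer of
level $2$ with zero upload, joined in both directions to these two. A source
upload of $6$ suffices: the three peers get $x_1$ and, respectively, the two
halves of $x_2$ and their sum. Routing must send each bit of $x_2$ to two of
the three, so it needs a source upload of $7$.

On directed overlays the worst case is given by (\ref{Gamma}).

\begin{thm}\label{gap}
Let $L_1,\dots,L_n$ be positive integers.

(a) If $(L,f)$ is helper-free and achievable, then helper-free routing
achieves $L$ with link rates at most $\Gamma(L)f$.

(b) There are an overlay, demands and upload capacities satisfying
(\ref{balance}) for which a binary linear code achieves $L$, while every
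helper-free intra-layer scheme for $L$ makes some peer of capacity $1$
upload at rate at least $\Gamma(L)$.
\end{thm}

\begin{proof}
\textit{(a)} For each layer $j$ and each link of level at least $j$, put
\[
z^j_e=\frac{L_j}{L_j+\dots+L_{\ell(e)}}\,f_e ,
\]
and put $z^j_e=0$ on the other links. Let $U\subseteq X_j$ be nonempty with
highest level $l$. All links entering $U$ have level at most $l$, so by
(\ref{ordinary}) their total under $z^j$ is at least $L_j$. The fractional
form of Edmonds' theorem~\cite{edmonds} says that if every nonempty node set
avoiding the root has entering capacity at least $L_j$, then spanning
arborescences of total weight $L_j$ fit within the capacities. Apply it to
$z^j$ on $X_j\cup\{p_0\}$, for each $j$. The total load on a link $e$ is at
most $\sum_{j\le\ell(e)}z^j_e\le\Gamma(L)f_e$.

\textit{(b)} Let $l$ attain the maximum in (\ref{Gamma}). No peer will
demand a layer above $l$. Put $m_j=L_j+\dots+L_l$ for $j\le l$, with
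$m_{l+1}=0$, and in this proof write $m=m_1$. We build a long row of unit
links. A layer $j$ sent separately must use one in every $m_j$ of them,
whereas the code sends one bit on each.

\textit{The coded bits.} Call the message bits $c_0,\dots,c_{m-1}$, where
$c_q$ belongs to layer $\lambda(q)=j$ if $m_{j+1}\le q<m_j$. Thus higher
layers have smaller indices. Over the binary field define
\[
\sigma_t=\sum_{r=0}^{m-1}\binom tr c_r\qquad(t\ge1),
\]
and let $\Delta\sigma_t=\sigma_{t+1}-\sigma_t$. Pascal's rule gives
\begin{equation}\label{difference}
\Delta^q\sigma_t=c_q+\sum_{r>q}\binom{t}{r-q}c_r\qquad(0\le q<m).
\end{equation}
This bit can be computed from $\sigma_t,\dots,\sigma_{t+q}$, and it involves
no layer above $\lambda(q)$. The equations (\ref{difference}) are
triangular, so one difference of each order $q=0,\dots,m-1$, taken at any
positions, determines all message bits. In particular, so do any $m$
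consecutive $\sigma_t$.

\textit{The overlay.} Choose $k$ so that $k-m$ is a positive multiple of
each of $m_1,\dots,m_l$. There are peers $u_t$ and $v_t$ of level $l$ for
$1\le t\le k$. There is a peer $w_{t,q}$ of level $\lambda(q)$ for
$m<t\le k$ and $0\le q<m$. The links are
\[
p_0\to u_t\ \ (t\le m),\qquad u_t\to v_t\ \ (t\le k),\qquad
v_{t+1}\to v_t\ \ (t<k),\qquad v_{t-q-1}\to w_{t,q}\to u_t .
\]

\textit{The code.} Rounds $t=1,\dots,k$ each have three steps.

\textit{i)} If $t\le m$, the source sends all $m$ bits to $u_t$. Otherwise,
for each $q$, the peer $v_{t-q-1}$ sends $\Delta^q\sigma_{t-q-1}$ to
$w_{t,q}$, which forwards it to $u_t$. In both cases $u_t$ learns all
message bits.

\textit{ii)} If $t<k$, then $u_t$ sends $\sigma_t$ to $v_t$. If $t=k$, it
sends $\sigma_k,\dots,\sigma_{k+m-1}$.

\textit{iii)} Each bit $\sigma_r$ just sent is passed along
$v_t\to v_{t-1}\to\cdots$ to those $v_s$ with $s>r-m$.

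Before round $t>m$, the peer $v_{t-q-1}$ has received
$\sigma_{t-q-1},\dots,\sigma_{t-1}$, because $q<m$. So step \textit{i)} can
be carried out. After round $k$, each $v_s$ has received exactly
$\sigma_s,\dots,\sigma_{s+m-1}$ and decodes. Finally, $v_{t-q-1}$ sends to
$w_{t,q}$ all bits of layers $1,\dots,\lambda(q)$ other than $c_q$, and
$w_{t,q}$ recovers $c_q$ from (\ref{difference}).

Every peer receives exactly as many bits as it demands. Let each node's
upload capacity be the number of bits it sends. Then (\ref{balance}) holds,
and $C_{u_t}=1$ for $t<k$.

\textit{The lower bound.} Let $f=\sum_jf^j$ be a helper-free intra-layer
scheme for $L$. For $j\le l$ and $m\le s\le k-m_j$, consider
\[
U=\{v_t:t\ge s\}\ \cup\ \{u_t,\,w_{t,q}:t\ge s+m_j,\ 0\le q<m\}.
\]
Two kinds of links enter $U$. The first kind is $u_t\to v_t$ with
$s\le t<s+m_j$. The second is $v_{t-q-1}\to w_{t,q}$ with $t\ge s+m_j$ and
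$t-q-1<s$. For the second kind $q\ge m_j$, so $w_{t,q}\notin X_j$ and $f^j$
vanishes on the link. The cut-set bound now gives
\[
\sum_{t=s}^{s+m_j-1}f^j_{u_t\to v_t}\ge L_j .
\]
Divide $\{m,\dots,k-1\}$ into $(k-m)/m_j$ intervals of length $m_j$. Summing
over these intervals and then over $j$ yields
\[
\frac1{k-m}\sum_{t=m}^{k-1}f_{u_t\to v_t}\ \ge\
\sum_{j=1}^{l}\frac{L_j}{m_j}=\Gamma(L).
\]
Hence some $u_t$ with $t<k$ uploads at rate at least $\Gamma(L)$.
\end{proof}

By scaling, Theorem~\ref{gap} also compares throughputs at fixed upload
capacities. Helper-free routing always attains the fraction $1/\Gamma(L)$ of
such a vector $L$ in the helper-free capacity region, and on the overlay
above it attains no more. For $n\ge2$ we have $\Gamma(L)>1$, so by
(\ref{balance}) no intra-layer scheme at all achieves $L$ on that overlay.
The size of the factor, however, is a statement about helper-free schemes.

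\section{Conclusion}

Without helpers, the two conclusions of~\cite{kyhe} extend to different
degrees. An explicit capacity region exists on every directed overlay, with
nested cuts in place of margins. The optimality of routing extends to every
symmetric overlay, can fail when one reverse link is missing, and fails by
exactly the factor $\Gamma(L)$ in the worst case. Theorem~\ref{converse}
remains valid when helpers are allowed. We have not determined on which
incomplete overlays it is then tight.

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{trees}]
Suppose first that (\ref{nested}) holds for all nested cuts, and fix $j$.
The helper-free pairs with this property form a rational polyhedral cone,
and decompositions can be added and scaled. So it suffices to treat integral
pairs. Replace each link $e$ by $f_e$ parallel edges. Since the pair is
helper-free, there are $\sum_i|X_i|L_i$ edges.

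Let $r_i$ be the rank function of the graphic matroid formed by the edges of
level at least $i$ in $G^{(j)}$, with all other edges treated as loops. The
matroid partition theorem~\cite{ef} says that a ground set can be
partitioned into one independent set from each matroid in a given list if
and only if the size of every subset is at most the sum of its ranks. We
apply it with $L_i$ copies of the $i$th matroid.

Let $F$ be a set of edges. Consider the undirected graph on
$X_i\cup\{p_0\}$ formed by the edges of $F$ of level at least $i$, with
their endpoints in $G^{(j)}$. Let $\cP_i$ consist of its components that do
not contain $p_0$. Then $r_i(F)=|X_i|-|\cP_i|$. A component for $i+1$ that
meets $P\in\cP_i$ lies inside $P$, so $\cP$ is a nested cut. For
$P\in\cP_i$, an edge of $\partial P$ has level $i$ and still enters $P$ in
$G^{(j)}$, so it is not in $F$. Therefore
\[
|F|\le\sum_i|X_i|L_i-f(\partial\cP)
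\le\sum_i\bigl(|X_i|-|\cP_i|\bigr)L_i=\sum_iL_i\,r_i(F).
\]
The edges thus split into $L_i$ forests on $X_i\cup\{p_0\}$ for each $i$,
using edges of level at least $i$. Such a forest has at most $|X_i|$ edges.
The total number of edges forces equality, so each forest is an $i$-tree.

Conversely, suppose that $(L,f)$ decomposes in every $G^{(j)}$. A nested cut
splits into nested cuts that each consist of one parentless part and its
descendants, and both sides of (\ref{nested}) add over these. So let $\cP$
have a single parentless part $R\in\cP_j$. Then $\cP_i$ is empty for $i<j$
and partitions $R\cap X_i$ for $i\ge j$. Let $E'$ be the set of links that
have their head in $R$ and are not in $\partial\cP$. Since the pair is
helper-free,
\[
f(\partial\cP)=\sum_i|R\cap X_i|L_i-f(E').
\]
In $G^{(j)}$, a link of $E'$ of level less than $j$ has tail $p_0$. A link
of $E'$ of level $i'\ge j$ has both ends in one part of $\cP_{i'}$, and
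hence in one part of $\cP_i$ for every $j\le i\le i'$. So an $i$-tree
contains at most $|R|$ links of $E'$ if $i<j$, and at most
$\sum_{P\in\cP_i}(|P|-1)$ if $i\ge j$. In both cases this bound equals
$|R\cap X_i|-|\cP_i|$. The decomposition in $G^{(j)}$ gives
$f(E')\le\sum_i(|R\cap X_i|-|\cP_i|)L_i$, which proves (\ref{nested}).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{leaklem}]
Put $a_i=H(W_i\mid x_{<i})$ for $1\le i\le n+1$. Then $a_1=0$ and
$a_{n+1}\ge0$. Since $W_{i+1}$ consists of $W_i$ and the $Y_v$ with
$\ell(v)=i$,
\begin{align*}
a_{i+1}&\le H(W_i\mid x_{<i},x_i)+\sum_{v\in X_i\setminus X_{i+1}}
H(Y_v\mid x_{<i},x_i)\\
&\le a_i-I(x_i;W_i\mid x_{<i})
+T\sum_{v\in X_i\setminus X_{i+1}}\bigl(f(\In(v))-d(v)\bigr)+o(T),
\end{align*}
where the second line uses (\ref{excess}). Sum over $i$, divide by $T$, and
let $T\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{static}]
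Regard the coordinates of each $y_e$ in layers $1,\dots,\ell(e)$ as
variables. We show that two families of determinants are nonzero polynomials
in these variables.

The first family has one member for each peer $v$: the determinant of the
$d(v)$ vectors $y_e$, $e\in\In(v)$, in $\cV_{\ell(v)}$. By (\ref{ordinary})
with $U=\{v\}$, at least $L_j+\dots+L_{\ell(v)}$ of these edges have level
at least $j$, for each $j\le\ell(v)$. List the edges by decreasing level and
the coordinates of $\cV_{\ell(v)}$ by decreasing layer, and pair them in
order. Each edge $e$ is paired with a coordinate in a layer at most
$\ell(e)$. Setting $y_e$ to that unit vector makes the determinant nonzero.

The second family has one member for each $j$. Take an unknown column vector
$\phi_v$, supported on layers $1,\dots,\ell(v)$, for each peer, and put
$\phi_{p_0}=0$. Consider the square linear system
\begin{equation}\label{system}
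y_e(\phi_v-\phi_u)=0\qquad\text{for each edge $e=(u,v)$ of }G^{(j)}.
\end{equation}
By Lemma~\ref{trees}, the edges split into trees of $G^{(j)}$, with one
$i$-tree for each coordinate of layer $i$. Set $y_e$ to the unit vector of
the coordinate whose tree contains $e$. Then (\ref{system}) makes each
coordinate of $\phi$ constant on its tree, and hence zero. So the
determinant of (\ref{system}) is a nonzero polynomial.

As $\F$ is infinite, we can choose $y$ so that all these determinants are
nonzero. This gives \textit{i)}. If $e$ leaves a peer $u$, then
$y_e\in\cV_{\ell(u)}$ has a unique expansion in the basis
$\{y_{e'}:e'\in\In(u)\}$. Take its coefficients as row $e$ of $K^0$, and let
the rows of edges leaving $p_0$ be zero. This gives \textit{ii)}.

For \textit{iii)}, suppose that $\xi=K^0_j\xi$, and extend $\xi$ by zero to
the edges of level less than $j$. By \textit{i)}, each peer $v$ has a unique
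$\phi_v$ with $y_e\phi_v=\xi_e$ for all $e\in\In(v)$. If $e$ has level at
least $j$ and leaves a peer $u$, then
\[
\xi_e=\sum_{e'\in\In(u)}K^0_{e,e'}\,\xi_{e'}
=\sum_{e'\in\In(u)}K^0_{e,e'}\,y_{e'}\phi_u=y_e\phi_u .
\]
Every other edge has $\xi_e=0$ and leaves $p_0$ in $G^{(j)}$. Hence $\phi$
solves (\ref{system}), so $\phi=0$ and $\xi=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{causal}]
Let $E_i$ be the set of edges of level at least $i$. Let $y^i$ and $b^i$ be
the columns of $y$ and $b$ that belong to layer $i$. Both vanish outside the
rows $E_i$. We choose the rows of $K(D)$ in order of decreasing level. Each
row will be local and polynomial, will vanish at $D=0$, and will agree with
$K^0$ at $D=1$.

Suppose that all rows of level greater than $j$ have been chosen. Then
$K_i(D)$ is known for each $i>j$. Define a matrix $\eta^i(D)$, with one row
for each edge, by
\begin{equation}\label{eta}
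\eta^i(D)\big|_{E_i}=(I-K_i(D))^{-1}\,b^i\big|_{E_i},
\qquad \eta^i(D)=0\ \text{ outside }E_i .
\end{equation}
By Lemma~\ref{static}\,\textit{iii)}, it has no pole at $D=1$. By
Lemma~\ref{static}\,\textit{ii)}, we have $(I-K^0_i)\,y^i|_{E_i}=b^i|_{E_i}$,
so $\eta^i(1)=y^i$. Rows chosen later do not affect $\eta^i(D)$.

Let $e$ have level $j$ and tail $u$. If $u=p_0$, its row is zero. Otherwise
let $g^0$ be row $e$ of $K^0$, restricted to $\In(u)$. If $\ell(u)=j$, take
$Dg^0$ as the row.

If $\ell(u)>j$, let $M(D)$ consist of the rows $\In(u)$ of the matrix
$[\,\eta^{j+1}(D)\ \cdots\ \eta^{\ell(u)}(D)\,]$. By
Lemma~\ref{static}\,\textit{i)}, $M(1)$ has full column rank. Also
$g^0M(1)=0$, because $y_e$ vanishes on the layers above $j$. Choose a square
submatrix of $M(D)$, using all columns, that is invertible at $D=1$.
Inverting it and padding with zeros gives a matrix $M^+(D)$ with no pole at
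$1$ and with $M^+(D)M(D)=I$. Put
\[
g(D)=g^0\bigl(I-M(D)M^+(D)\bigr).
\]
Then $g(D)M(D)=0$ and $g(1)=g^0$. Let $\pi(D)$ be a common denominator of
the entries of $g(D)$ with $\pi(1)=1$, and take $D\pi(D)g(D)$ as row $e$.

After all rows have been chosen, (\ref{eta}) defines $\eta^i(D)$ for every
$i$. We claim that
\[
\eta^i(D)=b^i+K(D)\eta^i(D).
\]
On the rows $E_i$ this follows from (\ref{eta}). Let $e$ have level $j<i$
and tail $u$. Row $e$ of both $\eta^i(D)$ and $b^i$ is zero. Row $e$ of
$K(D)\eta^i(D)$ is also zero, in each of three cases. If $u=p_0$, row $e$ of
$K(D)$ is zero. If $u$ is a peer with $\ell(u)\ge i$, it follows from
$g(D)M(D)=0$. If $\ell(u)<i$, no edge of $\In(u)$ lies in $E_i$. This proves
the claim.

Since $K(0)=0$, the matrix $I-K(D)$ is invertible, and so
$y(D)=[\,\eta^1(D)\ \cdots\ \eta^n(D)\,]$. This matrix has no pole at $1$,
equals $y$ there, and has the required supports.
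\end{proof}

\end{document}
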